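# Approximating Multi-weighted Reachability Games: From PSPACE to coNP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-weighted reachability game, each edge of a finite graph carries $d$ nonnegative weights, and a player $\mathcal P_1$ must reach a target within $d$ budgets against an opponent $\mathcal P_2$. Deciding whether this is possible is PSPACE-complete. We study the problem when $d$ is part of the input and the budgets may be exceeded by a given ratio. It remains PSPACE-complete for every constant ratio, and PSPACE-hard under quasi-polynomial-time reductions for ratio $(\log d)^{2-\varepsilon}$. At ratio $O(\log^2 d)$, however, negative instances have certificates that can be checked in quasi-polynomial time. For every fixed $0<\varepsilon<1$, the problem with ratio $d^\varepsilon$ is coNP-complete, whereas ratio $d$ is achievable in polynomial time. The upper bounds come from a structural result: for a suitable ratio $O(d^\varepsilon)$, if $\mathcal P_2$ can force a budget to be exceeded by that ratio, then he can force one to be exceeded using polynomial memory. In contrast, $\mathcal P_1$ may need $2^{\Omega(d^{1-\varepsilon})}$ memory states. As a by-product, the least number of true inputs that satisfies a monotone circuit with $d$ inputs is NP-hard to approximate within $d^{1-\varepsilon}$.

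**Keywords:** two-player games on graphs, multi-weighted reachability games, hardness of approximation, memory of strategies, monotone circuits

## 1. Introduction

**Quantitative Games on Graphs.** A controller that must behave well in every environment can be modeled as a strategy in a game. The controller $\mathcal P_1$ and the environment $\mathcal P_2$ move a token through a graph whose weights record the resources consumed. With a single resource and a target to reach, optimal strategies are positional and can be computed in polynomial time.

**Multi-weighted Reachability Games.** Brihaye and Goeminne [6] studied such games with $d$ resources. Their *constrained existence problem* asks whether $\mathcal P_1$ can reach the target while keeping every cost within a budget vector $\mathbf x$, that is, whether $\mathbf x$ lies on or above the Pareto frontier. They proved it PSPACE-complete, already for $d=2$.

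**Approximate Budgets.** That lower bound relies on exact arithmetic. For fixed $d$, it disappears as soon as the budgets may be exceeded by one percent. It therefore leaves open how hard it is to arbitrate between *many* objectives against an opponent.

We let $d$ be part of the input and allow every budget to be exceeded by a ratio $\alpha$. The case $\alpha=d$ is easy: one divides each weight by its budget, adds up the dimensions, and solves a one-dimensional game. Can a polynomial-time algorithm do substantially better? And how much slack removes the PSPACE-hardness caused by the opponent?

**Paper Organization.** Section 2 gives the definitions and the main theorems. Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds for small and large ratios. The more technical proofs are outlined in the main text and given in full in the appendices.

**Contributions.** We obtain the following classification, where $0<\varepsilon<1$ is fixed.

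| Ratio | Complexity |
|---|---|
| any constant | PSPACE-complete |
| $(\log 2d)^{2-\varepsilon}$ | PSPACE-hard under quasi-polynomial-time reductions |
| $5\log^2(2d+2)$ | in co-nondeterministic quasi-polynomial time |
| $d^\varepsilon$ | coNP-complete |
| $d$ | in PTIME |

There are thus two thresholds, and both exponents are determined under standard complexity assumptions. PSPACE-hardness, under quasi-polynomial-time reductions, ends at $(\log d)^2$. Tractability begins only at exponent $1$ in $d$.

The upper bounds use a one-dimensional *betting game*, in which $\mathcal P_2$ bets on the resources that will be consumed. We show that his bets can be kept on a shallow stack, which gives him a small strategy with a short proof of correctness. The same game lets $\mathcal P_1$ achieve ratio $O(d^\varepsilon)$ in polynomial time with an NP oracle.

The coNP-hardness follows from an inapproximability theorem for monotone circuits, whose proof uses no probabilistically checkable proofs.

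**Related Work.** The exact problem is treated in [6], and its memory requirements in [7]. Generalized reachability games [5, 14] are a qualitative relative. Our gap formulation is the one used by Papadimitriou and Yannakakis [21] to approximate Pareto frontiers. We know of no earlier study of this formulation for these games with unbounded $d$.

The one-player case is well studied. It has approximation schemes for fixed $d$; see [21] and, for a recent near-linear algorithm, [3]. For unbounded $d$, Li, Xu and Zhang [19] achieve ratio $O(\log n\log d)$ in quasi-polynomial time on graphs with $n$ vertices. Carlson, Makarychev and Mosenzon [8] prove a nearly matching lower bound, improving on [18]. Our results show that a second player rules out such an algorithm, unless NP has quasi-polynomial-time algorithms.

Several of our tools are borrowed. Exponential weights are standard in online load balancing [4], and the decomposition of prefix sums along a tree is classical [13]. Recursive splitting of a path is used in [19]. Letting the opponent choose linear forms appears in multi-dimensional mean-payoff and energy games [10, 17]. Our PSPACE-hardness proof starts from the debate systems of Condon, Feigenbaum, Lund and Shor [11]. It uses recursive composition in the manner of [8, 16, 18], with an explicit choice of dimensions.

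For minimum satisfying assignments of monotone circuits, the NP-hardness ratios known to us are subpolynomial [1, 12]. Umans [22] obtained polynomial ratios for a variant by encoding witnesses with dispersers. Marx [20] used hashing inside monotone circuits to prove parameterized inapproximability. We combine these two ideas with a prefix-by-prefix decoding, which keeps the circuit both monotone and of polynomial size.

## 2. Preliminaries

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Vectors are compared componentwise, $\mathbf 1$ is the all-one vector, and $\|\mathbf y\|$ is the sum of the components of $\mathbf y\ge\mathbf 0$.

### 2.1. Two-Player Multi-weighted Reachability Games

**Arenas and Plays.** A *game* consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ between $\mathcal P_1$ and $\mathcal P_2$, weights $\mathbf w:E\to\mathbb N^d$, a target set $F\subseteq V$ and an initial vertex $v_0\notin F$. We write $n=|V|$.

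The owner of the current vertex chooses an outgoing edge. This produces an infinite path $\rho$ from $v_0$, called a *play*. Its cost $\mathbf{Cost}(\rho)$ is the sum of the weights up to the first visit to $F$. If $F$ is never visited, every component is $\infty$. A game is *acyclic* if its only cycles are self-loops on $F$.

**Strategies.** A *strategy* chooses the moves of a player as a function of the history. It has $M$ *memory states* if each choice depends only on the current vertex and on the state of an $M$-state deterministic automaton reading the history.

A strategy of $\mathcal P_1$ *ensures* $\mathbf x\in\mathbb R_{\ge0}^d$ if every play consistent with it has cost at most $\mathbf x$. A strategy of $\mathcal P_2$ *spoils* $\mathbf x$ if no play consistent with it has cost at most $\mathbf x$.

**Lemma 2.1** ([6]). *If $\mathcal P_1$ can ensure $\mathbf x$, he can do so while reaching $F$ within $n$ steps.*

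*Proof.* Cut the plays consistent with a strategy ensuring $\mathbf x$ at their first visit to $F$. By König's lemma they form a finite tree. Choose such a tree with the fewest nodes. If a vertex occurred twice on a branch, we could replace the subtree at the first occurrence by the subtree at the second. This would shrink the tree without increasing any cost. ∎

### 2.2. Studied Problems

An *instance* is a game together with $\mathbf x\in\mathbb N^d$. Numbers are written in binary, and $N$ denotes the size of the instance.

**Definition 2.2** (Approximate Constrained Existence Problem, $\alpha$-CE). Let $\alpha=\alpha(d)\ge1$. An instance is *positive* if $\mathcal P_1$ can ensure $\mathbf x$, and *negative* if he cannot ensure $\alpha\mathbf x$. The $\alpha$-CE problem is to distinguish the two cases.

This is a promise problem. It belongs to a class if some language of that class contains all positive instances and no negative one. Reductions are deterministic and many-one, and they respect the promise. They run in polynomial time unless stated otherwise.

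**Theorem 2.3.** *Fix $0<\varepsilon<1$.*

1. *For every constant $\alpha\ge1$, the $\alpha$-CE problem is PSPACE-complete. For $\alpha=(\log 2d)^{2-\varepsilon}$, it is PSPACE-hard under quasi-polynomial-time reductions.*
2. *For $\alpha=5\log^2(2d+2)$, it belongs to $\mathrm{coNTIME}(N^{O(\log 2d)})$.*
3. *For $\alpha=d^\varepsilon$, it is coNP-complete.*
4. *For $\alpha=d$, it belongs to PTIME.*

*The lower bounds hold for acyclic games with weights in $\{0,1\}^d$ and $\mathbf x=\mathbf 1$.*

Statement 1 is proved in Section 4, the other upper bounds in Section 3, and coNP-hardness in Section 5. By Statement 2, the exponent in Statement 1 cannot be raised above $2$ unless PSPACE is contained in nondeterministic quasi-polynomial time.

For an integer $H\ge1$, put
$$b=\lceil (d+1)^{1/H}\rceil,\qquad \alpha_H=2bH\log(2d+2)+1 .$$
For fixed $H>1/\varepsilon$, we have $\alpha_H=o(d^\varepsilon)$.

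**Theorem 2.4.**

1. *If $\mathcal P_1$ cannot ensure $\alpha_H\mathbf x$, then $\mathcal P_2$ can spoil $\mathbf x$ with $N^{O(H)}$ memory states.*
2. *Fix $H$. If $\mathcal P_1$ can ensure $\mathbf x$, then the moves of a strategy ensuring $\alpha_H\mathbf x$ can be computed in polynomial time with an NP oracle.*
3. *For every even $d$, there is a game of size polynomial in $d$ in which $\mathcal P_1$ can ensure $\mathbf 1$, but every strategy ensuring $\alpha\mathbf 1$, with $\alpha\ge1$, needs more than $2^{d/(10\alpha)-1}$ memory states.*

Statement 1 is proved in Section 3.3, Statement 2 in Appendix A.2, and Statement 3 in Section 5.3.

## 3. Short Certificates

### 3.1. Rounding

Fix an instance. An edge $e$ is *heavy* if $w_i(e)>x_i$ for some $i$, and *light* otherwise.

*Proof of Theorem 2.3(4).* Give each edge the scalar weight $\sum_{i:x_i>0}w_i(e)/x_i$. Ask whether $\mathcal P_1$ can reach $F$ through light edges with scalar cost at most $d$. After clearing denominators, this is a lexicographic problem whose first component counts heavy edges, so it is in PTIME [6]. If $\mathcal P_1$ can ensure $\mathbf x$, the answer is yes. If the answer is yes, he can ensure $d\mathbf x$. ∎

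Let $B\ge1$ be an integer. Put $\hat w_i(e)=\lfloor Bw_i(e)/x_i\rfloor$ if $e$ is light and $x_i>0$, and $\hat w_i(e)=0$ otherwise. Thus $0\le\hat w_i(e)\le B$. A play is *$\lambda$-cheap* if it reaches $F$ through light edges with $\hat{\mathbf w}$-cost at most $\lambda B\mathbf 1$.

**Lemma 3.1.**

1. *Every play of cost at most $\mathbf x$ is $1$-cheap.*
2. *A $\lambda$-cheap play that reaches $F$ within $n$ steps has cost at most $(\lambda+n/B)\mathbf x$.*
3. *If $\mathcal P_1$ can force a $\lambda$-cheap play, then he can ensure $(\lambda+n/B)\mathbf x$.*

*Proof.* Statement 1 is immediate. Statement 2 holds because $w_i(e)\le(\hat w_i(e)+1)x_i/B$ on light edges. For Statement 3, extend $\hat{\mathbf w}$ by a dimension that counts heavy edges and has budget $0$. Then apply Lemma 2.1 and Statement 2. ∎

### 3.2. The Betting Game

From now on $B=n$, unless stated otherwise. To refute $\mathbf x$, player $\mathcal P_2$ could announce a weighted sum of the dimensions and force it above its budget. One announcement is not enough.

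**Example 3.2.** Let $\mathcal P_1$ choose one of $d$ corridors to the target. Corridor $i$ has $d$ edges, each weighted by the $i$th unit vector. He cannot ensure $\alpha\mathbf 1$ for any $\alpha<d$. Yet for every $\boldsymbol\nu\ge\mathbf 0$, the corridor with the least $\nu_i$ satisfies $\boldsymbol\nu\cdot\mathbf{Cost}\le\boldsymbol\nu\cdot\mathbf 1$.

We therefore let $\mathcal P_2$ place bets during the play, on nested periods of time. Time is measured by a *clock* $s$, the sum of $\|\hat{\mathbf w}(e)\|$ over the edges taken so far. For $0\le s\le dn$ and each *level* $h\in\{0,\dots,H\}$, let
$$\pi_h(s)=\left\lfloor \frac{s}{n\,b^{H-h}}\right\rfloor .$$
Then $\pi_0(s)=0$, because $b^H>d$. Also $\pi_{h-1}(s)=\lfloor\pi_h(s)/b\rfloor$.

**Definition 3.3** (Betting Game). A *bet* is a vector in $\{0,\dots,2^d\}^d$. A *position* consists of a vertex $v\notin F$, a clock value $s\le dn$, and a stack of bets $(\boldsymbol\nu_0,\dots,\boldsymbol\nu_{j-1})$ with $0\le j\le H+1$. The initial position $p_0$ has vertex $v_0$, clock $0$ and an empty stack.

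If $j\le H$, then $\mathcal P_2$ pushes a bet $\boldsymbol\nu_j$ of his choice, with reward $-n\|\boldsymbol\nu_j\|$.

If $j=H+1$, the owner of $v$ chooses an edge $e=(v,v')$. Let $s'=s+\|\hat{\mathbf w}(e)\|$.

- If $e$ is heavy or $s'>dn$, the play stops with reward $+\infty$.
- Otherwise the reward is $(\boldsymbol\nu_0+\dots+\boldsymbol\nu_H)\cdot\hat{\mathbf w}(e)$. If $v'\in F$, the play stops and is called *completed*. If not, it continues at $v'$ with clock $s'$, keeping exactly the bets $\boldsymbol\nu_h$ with $\pi_h(s')=\pi_h(s)$. These form a prefix of the stack.

The *gain* of a finite play is the sum of its rewards. The gain of an infinite play is $+\infty$. Player $\mathcal P_1$ minimizes the gain.

A play contains at most $(H+1)(d+1)$ pushes, so the finite gains are integers bounded from below. The clock is constant on a cycle of positions, so all rewards on a cycle are zero.

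Let $\mathrm{Val}(p)\in\mathbb Z\cup\{+\infty\}$ be the least upper bound on the gain that $\mathcal P_1$ can guarantee from $p$. He can choose his continuations after different first moves independently. Hence
$$\mathrm{Val}(p)=\operatorname*{opt}_{p\to p'}\bigl(\text{reward}+\mathrm{Val}(p')\bigr),\tag{1}$$
where opt is min for $\mathcal P_1$ and max for $\mathcal P_2$, and $\mathrm{Val}(p')=0$ if the move stops the play.

Consider a completed play. A *block of level $h$* is a maximal sequence of consecutive edges whose starting clock values have the same image under $\pi_h$. There is one block of level $0$. Every block of level $h<H$ splits into at most $b$ blocks of level $h+1$, its *children*. One bet $\boldsymbol\nu_J$ is placed for each block $J$, and it stays on the stack exactly during $J$. Writing $\hat{\mathbf w}(J)$ for the total rounded weight of $J$, we get
$$\text{gain}=\sum_J\boldsymbol\nu_J\cdot\bigl(\hat{\mathbf w}(J)-n\mathbf 1\bigr).\tag{2}$$

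We single out one way of betting. If $\mathbf c$ is the rounded cost accumulated before $J$, define $\boldsymbol\mu_J$ by
$$\mu_{J,i}=2^{\lfloor c_i/L\rfloor},\qquad L=2bHn .$$
The *canonical bet* is $\mathbf 1$ for the block of level $0$, and $\boldsymbol\mu_J-\boldsymbol\mu_I$ for a block $J$ with parent $I$. It depends only on the past. It is a legal bet, because costs never decrease and $c_i\le dn$.

**Lemma 3.4.** *A completed play with canonical bets and gain at most $0$ is $(\alpha_H-1)$-cheap.*

**Intuition of the proof.** The bets on the stack add up to the exponential weights at the start of the current block of level $H$. Each increase of a weight is paid for at most $b-1$ times per level. The weights grow slowly enough for the rewards to exceed these payments. A heavily used dimension therefore yields an exponentially large profit, while no dimension loses more than $n$. The proof is in Appendix A.1.

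**Proposition 3.5.**

1. *If the edges chosen follow a play of cost at most $\mathbf x$, the gain is at most $0$, whatever the bets. In particular, if $\mathcal P_1$ can ensure $\mathbf x$, then $\mathrm{Val}(p_0)\le0$.*
2. *If $\mathrm{Val}(p_0)\le0$, then $\mathcal P_1$ can ensure $\alpha_H\mathbf x$.*

*Proof.* A play of cost at most $\mathbf x$ is $1$-cheap. It is therefore completed, and each of its blocks satisfies $\hat{\mathbf w}(J)\le n\mathbf 1$. Statement 1 follows from (2).

For Statement 2, $\mathcal P_1$ imagines that $\mathcal P_2$ places the canonical bets, and follows a strategy that guarantees gain at most $0$. Every resulting play is completed, and is $(\alpha_H-1)$-cheap by Lemma 3.4. Lemma 3.1(3) concludes. ∎

### 3.3. Small Strategies for $\mathcal P_2$

The betting game has exponentially many positions, but $\mathcal P_2$ needs few of them. Let $Q=n(dn+1)$, which bounds the number of pairs $(v,s)$.

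**Proposition 3.6.** *From every position $p$, player $\mathcal P_2$ has a positional strategy that guarantees gain at least $\mathrm{Val}(p)$ and under which at most $(H+2)(Q+1)^{H+2}$ positions are reachable. For integers $t$ of polynomial length, whether $\mathrm{Val}(p)\ge t$ can be decided in nondeterministic time $N^{O(H)}$.*

*Proof.* At each position of $\mathcal P_2$, fix a move attaining the maximum in (1). Along a consistent play, the accumulated reward plus the value of the current position never decreases. Finite plays thus have gain at least $\mathrm{Val}(p)$, and infinite plays have gain $+\infty$.

Let $S_j$ be the set of length-$j$ prefixes of reachable stacks. An element of $S_{j+1}$ is either a prefix of the stack of $p$, or is created by a push at a position whose stack lies in $S_j$. That position determines the pushed bet. Hence $|S_0|=1$ and $|S_{j+1}|\le1+Q|S_j|$, so $|S_j|\le(Q+1)^j$. Summing over $j\le H+1$ and multiplying by $Q$ gives the bound.

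To certify $\mathrm{Val}(p)\ge t$, guess a set of at most that many positions containing $p$, with one move at each position of $\mathcal P_2$. Check that the set is closed under these moves and under all moves of $\mathcal P_1$. Then check, by a shortest-path computation, that every path from $p$ ending in a stopping move has total reward at least $t$. There are no negative cycles, and all numbers have polynomial length. ∎

*Proof of Theorem 2.4(1).* By Proposition 3.5(2), $\mathrm{Val}(p_0)\ge1$. Player $\mathcal P_2$ follows the strategy of Proposition 3.6 and stores the current position in his memory. Once the betting game stops, he plays arbitrarily. By Proposition 3.5(1), no consistent play has cost at most $\mathbf x$. ∎

*Proof of Theorem 2.3(2) and of membership in Theorem 2.3(3).* By Proposition 3.5, the test $\mathrm{Val}(p_0)\le0$ solves the $\alpha_H$-CE problem. By Proposition 3.6, this test is in $\mathrm{coNTIME}(N^{O(H)})$.

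For $H=\lceil\log(d+1)\rceil$, we have $b=2$ and $\alpha_H\le5\log^2(2d+2)$. This proves Statement 2.

For fixed $H>1/\varepsilon$, we have $\alpha_H\le d^\varepsilon$ whenever $d$ exceeds a constant $d_0$. It remains to treat $d\le d_0$. The case $d=1$ is covered by Statement 4. For $2\le d\le d_0$, choose an integer $k$ with $1+1/k\le2^\varepsilon$, and round with $B=kn$. By Lemma 3.1, it suffices to decide whether $\mathcal P_1$ can force a $1$-cheap play. This is a reachability game on $V\times\{0,\dots,B\}^d$, which has polynomial size. ∎

## 4. PSPACE-Hardness for Small Ratios

We use the theorem $\mathrm{PSPACE}=\mathrm{PCD}(\log n,1)$ of [11] in the following form, which has one constraint for each random string of the verifier.

A *debate* has Boolean variables $z_1,\dots,z_m$, each owned by one of the two players. The owners set them in this order, with full information. It also has $R$ constraints. Constraint $c$ is a predicate on $q$ variables $z_{i(c,1)},\dots,z_{i(c,q)}$.

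**Theorem 4.1** ([11]). *For every language $\mathcal L$ in PSPACE, there are constants $q$ and $\kappa>0$ and a polynomial-time map from words $\omega$ to debates with the following properties. If $\omega\in\mathcal L$, then $\mathcal P_1$ can force all constraints to hold. Otherwise $\mathcal P_2$ can force at least $\kappa R$ constraints to fail.*

Put $\gamma=\kappa/q\le1$.

**Proposition 4.2.** *Given $\omega$ with $|\omega|\ge2$ and an integer $H\ge1$, one can construct in time $(|\omega|H)^{O(H)}$ an acyclic game with weights in $\{0,1\}^d$, where $d\le(|\omega|H)^{O(H)}$, such that:*

- *if $\omega\in\mathcal L$, then $\mathcal P_1$ can ensure $\mathbf 1$;*
- *if $\omega\notin\mathcal L$, then $\mathcal P_2$ can spoil $(\gamma H^2/9)\mathbf 1$.*

We may assume that each constraint is satisfiable. Otherwise $\omega\notin\mathcal L$, and a path of $H^2$ edges of weight $1$ will do.

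**One Session.** A *session* has $\ell=m+R$ stages. At stage $i\le m$, the owner of $z_i$ chooses its value. At stage $m+c$, player $\mathcal P_1$ chooses a tuple $a_c\in\{0,1\}^q$ satisfying constraint $c$. An *option* is a pair of a stage and a choice available at that stage. Let $\mathcal O$ be the set of options. The *transcript* $\tau\subseteq\mathcal O$ of a session is the set of chosen options.

A *test* is a pair $\theta=(c,j)\in[R]\times[q]$. Its *defect* is
$$\Delta(\tau,\theta)=a_{c,j}-z_{i(c,j)}\in\{-1,0,1\}.$$
If $\omega\in\mathcal L$, then $\mathcal P_1$ can make every defect zero. Otherwise $\mathcal P_2$ can force a nonzero defect on at least a fraction $\gamma$ of the tests, since each violated constraint gives one.

For a bit $\beta$, let $M(\theta,\beta)$ consist of the option $(i(c,j),\beta)$ and all options $(m+c,a)$ with $a_j\ne\beta$. Checking both values of $\beta$ gives
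$$|\tau\cap M(\theta,\beta)|=1+(-1)^\beta\Delta(\tau,\theta).\tag{3}$$

**The Arena.** Sessions are nested to depth $H$: each choice calls a new session, after which the calling session resumes. The vertices are the pairs $(u,t)$ with $u\in\mathcal O^{<H}$ and $t\in[\ell+1]$, together with the *leaves* $u\in\mathcal O^H$.

At $(u,t)$ with $t\le\ell$, the player of stage $t$ chooses an option $o$ of that stage. The token moves to $(uo,1)$, or to the leaf $uo$ if $|uo|=H$. From $(uo,\ell+1)$, or from the leaf $uo$, the only edge leads to $(u,t+1)$, where $t$ is the stage of $o$. The initial vertex and the target are $(u,1)$ and $(u,\ell+1)$ for the empty word $u$. The target has a self-loop.

**The Weights.** We need a small family of signs. The construction follows [2] and is given in Appendix B.

**Lemma 4.3.** *There is an efficiently computable family $\mathcal X$ of $(2H\log|\mathcal O|)^{O(1)}$ functions $\mathcal O^{<H}\to\{0,1\}$, closed under complement, with the following property. For every set $U$ of at most $H^2$ words of equal length and all signs $\delta_u\in\{-1,1\}$, some $\chi\in\mathcal X$ satisfies*
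$$\sum_{u\in U}(-1)^{\chi(u)}\delta_u\ge\sqrt{|U|}.$$

A *dimension* is a sequence $(\theta_1,\chi_1),\dots,(\theta_H,\chi_H)$ of pairs of a test and a member of $\mathcal X$. It *marks* the word $o_1\cdots o_h$ if
$$o_g\in M\bigl(\theta_g,\chi_g(o_1\cdots o_{g-1})\bigr)\quad\text{for all }g\le h.$$
The edge leaving a leaf has weight $1$ in the dimensions that mark this leaf. All other weights are $0$.

**Intuition of the proof of Proposition 4.2.** Count the marked words that a play visits at each depth. Without defects, (3) shows that this number is always $1$. If $Z$ marked sessions each have many defects, then one test detects a defect in $\gamma Z$ of them. Suitable signs then increase the count by $\sqrt{\gamma Z}$. After $H$ levels the count is of order $H^2$. The proof is in Appendix B.

*Proof of Theorem 2.3(1).* The exact problem is in PSPACE [6], hence so is every $\alpha$-CE problem. For constant $\alpha$, apply Proposition 4.2 with a constant $H$ such that $\gamma H^2/9\ge\alpha$.

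For the second claim, fix an integer $c\ge2/\varepsilon$ and take $H=\lceil\log|\omega|\rceil^c$. The reduction runs in quasi-polynomial time, and $\log2d=O(H^{1+1/c})$. Since $(1+1/c)(2-\varepsilon)<2$, we have $(\log2d)^{2-\varepsilon}\le\gamma H^2/9$ for all sufficiently long $\omega$. The finitely many other words are mapped to fixed instances. ∎

## 5. Lower Bounds for Large Ratios

### 5.1. From Monotone Circuits to Games

A *monotone circuit* $C$ has inputs indexed by $[d]$, and AND and OR gates. It *accepts* $S\subseteq[d]$ if it outputs true when exactly the inputs in $S$ are true.

The game $\mathcal G(C,K)$ has $K$ rounds, each played on a fresh copy of $C$. A round starts at the output. At an AND gate $\mathcal P_1$ chooses an argument, and at an OR gate $\mathcal P_2$ does. When input $i$ is reached, the $i$th unit vector is paid and the round ends. The target follows the last round.

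If $C$ accepts $S$, then $\mathcal P_2$ can make a round end in $S$, by staying on true gates. If $C$ rejects $S$, then $\mathcal P_1$ can make it end outside $S$, by staying on false gates.

**Lemma 5.1.** *If $C$ rejects all sets of size less than $K$, then $\mathcal P_1$ can ensure $\mathbf 1$ in $\mathcal G(C,K)$. If $C$ accepts a set of size at most $k$, then $\mathcal P_2$ can force a cost of at least $K/k$ in some dimension.*

*Proof.* In the first case, $\mathcal P_1$ avoids in each round the inputs reached in earlier rounds. In the second, $\mathcal P_2$ makes every round end in the accepted set. ∎

### 5.2. coNP-Hardness

**Theorem 5.2.** *Fix $0<\varepsilon<1$. From a 3-CNF formula $\varphi$, one can compute in polynomial time a monotone circuit $C$ with $d$ inputs, and integers $k$ and $K>d^{1-\varepsilon}k$, such that:*

- *if $\varphi$ is satisfiable, then $C$ accepts a set of size at most $k$;*
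- *otherwise $C$ rejects every set of size less than $K$.*

The hardness in Theorem 2.3(3) follows. Apply Theorem 5.2 with $1-\varepsilon$ in place of $\varepsilon$. By Lemma 5.1, the instance $(\mathcal G(C,K),\mathbf 1)$ of the $d^\varepsilon$-CE problem is positive if $\varphi$ is unsatisfiable, and negative otherwise.

We use the expanders of Guruswami, Umans and Vadhan, with expansion half the degree.

**Theorem 5.3** ([15]). *Fix $\delta>0$. For all $2\le K'\le2^\ell$, there is a map $\Gamma:\{0,1\}^\ell\times[D]\to[d]$, computable in time polynomial in $\ell$, with*
$$D=O\bigl((\ell\log K')^{1+1/\delta}\bigr),\qquad d\le D^2K'^{\,1+\delta},$$
*such that $|\Gamma(U\times[D])|\ge D|U|/2$ whenever $|U|\le K'$.*

**Encoding an Assignment.** Let $\varphi$ have $m$ variables. By adding unused variables, we may assume that $m$ is large. Put $K=m^c$, for a constant $c$ fixed in Appendix C. Take $\Gamma$ with $\ell=m+1$, $K'=2K$ and $\delta=\varepsilon$, and put $k=mD$.

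Regard a word $u$ of length at most $m$ as the string $0^{m-|u|}1u$, and write $\Gamma(u)$ for its set of neighbors. Any $2K$ words have at least $K$ neighbors together. In particular $d\ge K$.

Given $S\subseteq[d]$, call a word *alive* if $\Gamma(u')\subseteq S$ for each of its nonempty prefixes $u'$. Two facts follow.

- Every assignment in $\{0,1\}^m$ is alive for some set of size at most $k$.
- If $|S|<K$, then fewer than $2K$ nonempty words are alive.

**Decoding without Negation.** The circuit lists the alive words by increasing length, storing each at an address given by a hash value. Take a prime $p$ with $4mK^2<p\le8mK^2$. For $r\in\mathbb Z_p$, let $h_r(u)=\sum_{i\le|u|}u_ir^i\bmod p$.

For a word $u$ of length $j$, the condition $\Gamma(u)\subseteq S$ reads
$$\bigwedge_{t\in[D]}\ \bigvee_{y\in[d]}\bigl([\Gamma(u,t)=y]\wedge[y\in S]\bigr).$$
Each test $[\Gamma(u,t)=y]$ has a Boolean circuit of polynomial size, whose negations can be pushed to the bits of $u$. We obtain a polynomial-size circuit $T_j$ that is monotone in $S$ and in the $2j$ literals $[u_i=0]$ and $[u_i=1]$.

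For each $r$, we build gates $A_{j,a}$ and $X_{j,a,i,\beta}$, where $a\in\mathbb Z_p$, $1\le i\le j\le m$ and $\beta\in\{0,1\}$. The first is meant to say that an alive word of length $j$ has hash value $a$. The second is meant to say that such a word has $i$th bit $\beta$. We temporarily allow constants, and let $A_{0,a}$ be true exactly when $a=0$.

Let $T_{j,a,\beta}$ be a copy of $T_j$ in which the literal $[u_i=\beta']$ is replaced by $X_{j-1,a,i,\beta'}$ for $i<j$, and by the constant $[\beta=\beta']$ for $i=j$. Define
$$
\begin{aligned}
E_{j,a,\beta}&=A_{j-1,a}\wedge T_{j,a,\beta},\\
A_{j,a}&=\bigvee_{\beta}E_{j,\,a-\beta r^j,\,\beta},\\
X_{j,a,j,\beta}&=E_{j,\,a-\beta r^j,\,\beta},\\
X_{j,a,i,\beta'}&=\bigvee_{\beta}\bigl(E_{j,\,a-\beta r^j,\,\beta}\wedge X_{j-1,\,a-\beta r^j,\,i,\,\beta'}\bigr)\qquad(i<j).
\end{aligned}
$$
Let $\varphi_a$ be $\varphi$ with its literals replaced by the corresponding gates $X_{m,a,i,\beta}$. Finally, put
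$$C_r=\bigvee_a(A_{m,a}\wedge\varphi_a),\qquad C=\Bigl(\bigwedge_{r\in\mathbb Z_p}C_r\Bigr)\vee\bigwedge_{y\in[d]}[y\in S].$$

**Lemma 5.4.** *If some alive word of length $m$ satisfies $\varphi$, then $C$ accepts $S$. If $|S|<K$, the converse holds.*

**Intuition of the proof.** Hash collisions can only turn more gates to true, so an alive satisfying assignment is accepted for every $r$. When $S$ is small, some $r$ has no collision among alive words of equal length, and $C_r$ lists them exactly. Appendix C proves the lemma and deduces Theorem 5.2.

### 5.3. Memory of $\mathcal P_1$

The following counting argument is in the style of lower bounds for deterministic streaming algorithms [9].

*Proof of Theorem 2.4(3).* Let $d=2K$, and let $C$ be a monotone circuit of size $O(d^2)$ accepting exactly the sets of size at least $K$. By Lemma 5.1, $\mathcal P_1$ can ensure $\mathbf 1$ in $\mathcal G(C,K)$.

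Fix a strategy with $M$ memory states that ensures $\alpha\mathbf 1$. From any memory state at the start of a round, more than $K$ inputs can be reached against it. Otherwise the unreachable inputs would form an accepted set, in which $\mathcal P_2$ could make the round end.

Let $t=\lfloor\log M\rfloor+1$, and consider the first $\lfloor K/t\rfloor$ groups of $t$ consecutive rounds. From the memory state at the start of a group, at least $K^t$ sequences of inputs can occur. At least $K^t/M\ge(K/2)^t$ of them can lead to one common memory state. Together, these sequences contain at least $K/2=d/4$ distinct inputs. Start the next group from that state, and repeat.

By averaging, some input $i$ appears in the selected sequences of at least a quarter of the groups. Selected sequences of successive groups can be concatenated freely, since the vertices and memory states agree at the boundaries. Hence some consistent play costs at least $\lfloor K/t\rfloor/4$ in dimension $i$.

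It follows that $\lfloor K/t\rfloor\le4\alpha$, so $t>K/(4\alpha+1)\ge d/(10\alpha)$. Since $\log M\ge t-1$, the bound follows. ∎

## A. Additional Contents of Section 3: Short Certificates

### A.1. Proof of Lemma 3.4

Fix a dimension $i$. Let $C_i$ be its final rounded cost, and put $m_i=2^{\lfloor C_i/L\rfloor}$. We bound the contribution of this dimension to the gain.

**Rewards on edges.** Let $J$ be a block of level $H$. The clock values before its first and last edges differ by less than $n$, and its last edge has rounded weight at most $n$ in dimension $i$. Thus $\hat w_i(J)<2n\le L$.

During $J$, the bets on the stack add up to $\boldsymbol\mu_J$, by telescoping. Suppose that $J$ starts at rounded cost $c$ in dimension $i$. Then $\mu_{J,i}\ge\frac12\,2^{\lfloor z/L\rfloor}$ for every integer $z$ with $c\le z<c+\hat w_i(J)$. Summing over the blocks of level $H$ gives
$$\sum_J\mu_{J,i}\,\hat w_i(J)\ \ge\ \frac12\sum_{z=0}^{C_i-1}2^{\lfloor z/L\rfloor}\ \ge\ \frac L2(m_i-1)\ =\ bHn(m_i-1).$$

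**Payments for bets.** The bet of level $0$ costs $n$ in dimension $i$. For a block $I$ of level less than $H$, let $\delta_I$ be the increase of $2^{\lfloor c/L\rfloor}$ from the start to the end of $I$, where $c$ is the running rounded cost in dimension $i$.

The bet of the first child of $I$ is zero. The bet of each of its at most $b-1$ other children has $i$th component at most $\delta_I$. On each level, the numbers $\delta_I$ add up to $m_i-1$. The total payment in dimension $i$ is therefore at most
$$n+(b-1)Hn(m_i-1).$$

**Conclusion.** Dimension $i$ contributes at least $Hn(m_i-1)-n\ge n(m_i-2)$. Since the gain is at most $0$, we get $\sum_im_i\le2d$. Every $m_i$ is at least $1$, so every $m_i$ is at most $d+1$. Hence
$$C_i<L\bigl(1+\log(d+1)\bigr)=(\alpha_H-1)\,n .$$
A completed play reaches $F$ through light edges, so it is $(\alpha_H-1)$-cheap. ∎

### A.2. Proof of Theorem 2.4(2)

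Add a step counter to the game, and send the token to a losing sink if $F$ has not been reached after $n$ steps. By Lemma 2.1, $\mathcal P_1$ can still ensure $\mathbf x$. Form the betting game of this new instance. Proposition 3.5 gives $\mathrm{Val}(p_0)\le0$.

Finite values have polynomially many bits. By Proposition 3.6 and binary search, the value of any position can be computed in polynomial time with an NP oracle. A threshold above all finite gains detects the value $+\infty$.

Given a history, $\mathcal P_1$ computes the position that results from canonical bets and takes a move attaining the minimum in (1). The accumulated reward plus the current value then never increases, so it stays at most $0$. In particular, no reward is infinite, and the play avoids the sink, where the value is $+\infty$.

The play is therefore completed within $n$ steps, with gain at most $0$. Lemma 3.4 and Lemma 3.1(2), applied to the new instance, bound its cost by $\alpha_H\mathbf x$. ∎

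## B. Additional Contents of Section 4: PSPACE-Hardness for Small Ratios

*Proof of Lemma 4.3.* Encode each option by $g=\lceil\log|\mathcal O|\rceil$ bits. Read the encoding of a word $u$ as a polynomial $P_u$ over $\mathbb F_2$, of degree less than $gH$. Distinct words of equal length give distinct polynomials.

Let $2^f$ be the least power of two above $gH^5$, and identify $\mathbb F_{2^f}$ with $\mathbb F_2^f$ as a vector space. The family $\mathcal X$ consists of the functions
$$\chi_{r,y,\beta}(u)=\langle P_u(r),y\rangle+\beta\pmod 2,\qquad r,y\in\mathbb F_{2^f},\ \beta\in\{0,1\}.$$
It has the required size and is closed under complement.

The set $U$ contains at most $H^4$ pairs of distinct words, and the polynomials of each pair agree on fewer than $gH$ points. Hence some $r$ makes the values $P_u(r)$, for $u\in U$, distinct. For this $r$ and uniformly random $y$, the cross terms vanish in
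$$\mathbb E_y\Bigl[\Bigl(\sum_{u\in U}(-1)^{\langle P_u(r),y\rangle}\delta_u\Bigr)^2\Bigr]=|U|.$$
So for some $y$, the inner sum has absolute value at least $\sqrt{|U|}$. Choose $\beta$ to make it nonnegative. ∎

*Proof of Proposition 4.2.* The arena has $O(\ell|\mathcal O|^H)$ vertices, and $d=(Rq|\mathcal X|)^H$. This gives the bounds on size and time.

Fix a play. Call a word *visited* if its session is entered or, for length $H$, if its leaf is reached. Each word is visited at most once. A visited word $u$ of length less than $H$ has a transcript $\tau_u$, and $uo$ is visited exactly when $o\in\tau_u$.

Given a dimension, let $W_h$ be the set of visited marked words of length $h$, and put $Z_h=|W_h|$. The set $W_h$ depends only on the first $h$ pairs of the dimension. We have $Z_0=1$, and the cost of the play in this dimension is $Z_H$. By (3),
$$Z_{h+1}=Z_h+\sum_{u\in W_h}(-1)^{\chi_{h+1}(u)}\,\Delta(\tau_u,\theta_{h+1}).\tag{4}$$

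Suppose that $\omega\in\mathcal L$. Player $\mathcal P_1$ makes all defects zero in every session. By (4), $Z_H=1$ in every dimension.

Suppose that $\omega\notin\mathcal L$. In every session, $\mathcal P_2$ forces a nonzero defect on at least a fraction $\gamma$ of the tests. Given any consistent play, we choose a costly dimension one pair at a time. Assume that $h$ pairs have been chosen and that $Z_h\ge1$.

- If $Z_h>H^2$, take any test. Since $\mathcal X$ is closed under complement, some $\chi_{h+1}$ makes the sum in (4) nonnegative. Then $Z_{h+1}>H^2$.
- If $Z_h\le H^2$, averaging gives a test $\theta_{h+1}$ whose defect is nonzero for at least $\gamma Z_h$ words of $W_h$. Apply Lemma 4.3 to the set of all these words, with their defects as signs. This yields $Z_{h+1}\ge Z_h+\sqrt{\gamma Z_h}$. As $\gamma\le1\le Z_h$, it follows that $\sqrt{Z_{h+1}}\ge\sqrt{Z_h}+\sqrt\gamma/3$.

In the end, either $Z_H>H^2$ or $\sqrt{Z_H}\ge1+H\sqrt\gamma/3$. In both cases $Z_H>\gamma H^2/9$. ∎

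## C. Additional Contents of Section 5: Lower Bounds for Large Ratios

*Proof of Lemma 5.4.* Fix any $r$. We first show by induction on $j$ that, for every alive word $u$ of length $j$, the gate $A_{j,h_r(u)}$ and all gates $X_{j,h_r(u),i,u_i}$ are true.

This is clear for $j=0$. Let $u=u'\beta$ and $a=h_r(u')$. By induction, $A_{j-1,a}$ is true, and every literal satisfied by $u$ is set to true in $T_{j,a,\beta}$. Since $\Gamma(u)\subseteq S$ and $T_j$ is monotone, $T_{j,a,\beta}$ is true, and so is $E_{j,a,\beta}$. As $h_r(u)=a+\beta r^j$, the defining equations give the claim.

Consequently, an alive satisfying assignment makes every $C_r$ true, so $C$ accepts $S$.

Now let $|S|<K$. Fewer than $2K$ nonempty words are alive. Two distinct words of equal length have the same hash value for at most $m$ values of $r$. Since $p>4mK^2$, some $r$ makes $h_r$ injective on the alive words of each length. For this $r$, we show by induction on $j$ that:

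- $A_{j,a}$ is true if and only if an alive word $u$ of length $j$ has $h_r(u)=a$;
- $X_{j,a,i,\beta}$ is true if and only if such a word exists and has $u_i=\beta$.

The case $j=0$ is clear. Assume both statements for $j-1$. If no alive word of length $j-1$ has hash value $a$, then $E_{j,a,\beta}$ is false. Otherwise there is exactly one such word $u'$, and the literals of $T_{j,a,\beta}$ describe exactly the word $u'\beta$. Then $E_{j,a,\beta}$ is true if and only if $u'\beta$ is alive. Both statements for $j$ now follow from the defining equations.

Hence $C_r$ is true only if an alive word of length $m$ satisfies $\varphi$. The second disjunct of $C$ is false, since $|S|<K\le d$. This proves the converse. ∎

*Proof of Theorem 5.2.* The circuit is constructed in polynomial time, because $p$, $d$ and $D$ are polynomial in $m$. It accepts $[d]$, and it rejects $\emptyset$ by Lemma 5.4. So it computes a nonconstant function, and its constants can be removed by propagation.

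If $u$ satisfies $\varphi$, let $S$ be the union of the sets $\Gamma(u')$ over the nonempty prefixes $u'$ of $u$. Then $|S|\le mD=k$, and $C$ accepts $S$ by Lemma 5.4. If $\varphi$ is unsatisfiable, the same lemma shows that $C$ rejects every set of size less than $K$.

It remains to choose $c$. Let $a=2+2/\varepsilon$, and take an integer $c>(3a+2)/\varepsilon^2$. For $m$ large enough, we have $2K\le2^{m+1}$, and Theorem 5.3 gives
$$D\le m^a,\qquad d\le m^{2a+1}K^{1+\varepsilon}.$$
Therefore
$$k\,d^{1-\varepsilon}\ \le\ m^{3a+2}K^{1-\varepsilon^2}\ <\ K .\qquad∎$$
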